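\documentclass[11pt]{article}
\usepackage{hyperref}
\usepackage{mathpazo}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Fset}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\cd}{cd}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{{\bf Topological Bounds on the Dimension of\\ Nearly Orthogonal Representations of Graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\eps$-orthogonal representation of a graph gives each vertex a unit vector, so that distinct non-adjacent vertices have inner product at most $\eps$ in absolute value.
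For $\eps=0$, Haviv bounded from below the real dimension needed for the complement of a generalized Kneser graph by the $2$-colorability-defect and by B\'ar\'any's hemisphere bound.
We strengthen both results by allowing errors.
If the ground set has $d$ elements and either bound equals $t\geq 2$, then for every $1\leq m\leq t$ the real dimension exceeds $t-m$ as long as $\eps\leq d^{-O((t/m)\log(2m))}$.
In particular, a quasi-polynomially small error preserves any fixed fraction, smaller than one, of the bound.
For Schrijver graphs with $d\geq(5t)^{10}$ and for $m\leq t/3$, the exponent is optimal up to a factor of $O(\log(2m))$.
As an application, we determine up to an additive constant the quantum one-round communication complexity, with error $d^{-O(\log t)}$, of the promise equality problems of Kneser and Schrijver graphs.
\end{abstract}

\section{Introduction}

Let $\Fset$ be $\R$ or $\Cx$ and let $\eps\geq 0$. An $r$-dimensional {\em $\eps$-orthogonal representation} of a graph $G$ over $\Fset$ consists of unit vectors $u_i\in\Fset^r$, one for each vertex $i$, with $|\langle u_i,u_j\rangle|\leq\eps$ whenever $i$ and $j$ are distinct and non-adjacent. We write $\xi_\Fset(G,\eps)$ for the least possible $r$. The case $\eps=0$ gives the orthogonal representations of Lov\'asz~\cite{Lovasz79} and the orthogonality dimension. For edgeless graphs, the case $\eps>0$ is the classical problem of packing nearly orthogonal vectors (see~\cite{Alon09}), which underlies quantum fingerprinting~\cite{BCWW01}. For general graphs, it was studied by Chawin and Haviv~\cite{ChawinH25} in connection with low-rank matrix completion.

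For a system $\calF$ of nonempty subsets of $[d]=\{1,\ldots,d\}$, the generalized Kneser graph $K(\calF)$ has the members of $\calF$ as vertices and the disjoint pairs as edges. Taking all $s$-subsets, where $d\geq 2s$, gives the Kneser graph $K(d,s)$. Taking only the {\em stable} ones, which have no two cyclically consecutive elements, gives the Schrijver graph $S(d,s)$. Both graphs have chromatic number $d-2s+2$, by theorems of Lov\'asz~\cite{Lovasz78} and Schrijver~\cite{Schrijver78} that rest on the Borsuk-Ulam theorem. Two general lower bounds on $\chi(K(\calF))$ come from this line of work. One is due to Dol'nikov~\cite{Dolnikov88} and K\v{r}\'{\i}\v{z}~\cite{Kriz92}, and the other follows the argument of B\'ar\'any~\cite{Barany78}. We treat their hypotheses together.

\begin{definition}\label{def:adm}
Let $t\geq 2$ be an integer. A system $\calF$ of nonempty subsets of $[d]$ is {\em $t$-admissible} if at least one of the following holds.
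\begin{enumerate}
\item\label{adm:cd} The $2$-colorability-defect $\cd_2(\calF)$ is at least $t$. That is, whenever all but fewer than $t$ elements of $[d]$ are colored red or blue, some member of $\calF$ is entirely red or entirely blue.
\item\label{adm:geo} There are points $y_1,\ldots,y_d$ on the unit sphere $\Sph^{t-2}\subseteq\R^{t-1}$ such that each open hemisphere includes $\{y_i\mid i\in A\}$ for some $A\in\calF$.
\end{enumerate}
\end{definition}

The two main theorems of Haviv~\cite{Haviv19} say that a $t$-admissible system satisfies
\begin{equation}\label{eq:haviv}
\xi_\R(\overline{K(\calF)},0)\geq t \qquad\mbox{and}\qquad \xi_\Cx(\overline{K(\calF)},0)\geq t/2,
\end{equation}
and that the real minrank of $\overline{K(\calF)}$ is at least $\sqrt{t/2}$. Alishahi and Meunier~\cite{AlishahiM21} then obtained the bounds $t$ for the orthogonality dimension and $\lceil t/2\rceil+1$ for the minrank, over every field and under a weaker topological hypothesis. Variants for subspaces and for neighborhoods were investigated in~\cite{GolovnevH20} and~\cite{AttiasH21}.

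All of these results assume exact orthogonality, and the proofs of the topological bounds depend on it. The proof in~\cite{Haviv19} needs certain positive combinations of the vectors to be nonzero, but gives no control of their length. The proof in~\cite{AlishahiM21} compares linear spans, which an arbitrarily small perturbation can change completely. A squaring argument does tolerate errors, but it yields a dimension of only about $\sqrt{2t}$ (see Lemma~\ref{lem:square}).

\subsection{Topological Bounds in the Presence of Errors}

Our main result bounds the loss in~\eqref{eq:haviv} in terms of the error. Throughout, logarithms are in base $2$.

\begin{theorem}\label{thm:main}
Let $\calF$ be a $t$-admissible set system with ground set $[d]$, let $1\leq m\leq t$ be an integer, and let
\[0\leq\eps\leq(2d)^{-70\,(t/m)\log(2m)}.\]
Then,
\begin{enumerate}
\item\label{main:real} $\xi_\R(\overline{K(\calF)},\eps)\geq t-m+1$, and
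\item\label{main:complex} $\xi_\Cx(\overline{K(\calF)},\eps)\geq(t-m+1)/2$.
\end{enumerate}
\end{theorem}

\noindent
The choice $m=1$, $\eps=0$ is~\eqref{eq:haviv}. The main content of the theorem lies in large $m$. For $0<\eta\leq 1$, the choice $m=\lceil\eta t\rceil$ gives
\begin{equation}\label{eq:eta}
\xi_\R(\overline{K(\calF)},\eps)>(1-\eta)\cdot t\qquad\mbox{for all}\quad\eps\leq(2d)^{-70\log(2t)/\eta}.
\end{equation}
Thus a quasi-polynomially small error suffices, although $\calF$ may have exponentially many members. For Kneser and Schrijver graphs, a bound linear in $t$ requires an error that is at least polynomially small in $t$. Indeed, assigning nearly orthogonal vectors to the $t$ color classes gives dimension $O(\eps^{-2}\log t)$ (see~\cite{Alon09}).

The proof starts from the Borsuk-Ulam map of~\cite{Haviv19}, which adds up vectors lying in a common half-space. That map tolerates errors on the vectors that are far from the bounding hyperplane. We pass the remaining vectors through a sequence of further random hyperplanes, with increasing margins. We then show that, on every simplex of a suitable triangulation, these vectors have small total approximate dimension, so a random projection to $m-1$ additional coordinates takes care of all of them.

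Our second result shows that the trade-off in Item~\ref{main:real} is nearly optimal.

\begin{theorem}\label{thm:upper}
Let $t=d-2s+2$, suppose that $d\geq(5t)^{10}$, and let $1\leq m\leq t/3$ be an integer. Then
\[\xi_\R(\overline{S(d,s)},\eps)\leq t-m\qquad\mbox{for all}\quad\eps\geq d^{-t/(10m)}.\]
\end{theorem}

\noindent
In this range of parameters, let $\eps_m$ be the infimum of the errors that allow real dimension $t-m$. The two theorems give
\[\frac{t}{10m}\cdot\log d\;\leq\;\log\frac{1}{\eps_m}\;\leq\;\frac{70\,t\log(2m)}{m}\cdot\log(2d).\]
In particular, the exact value $t$ is lost at an error of $d^{-\Theta(t)}$. Hence an exponentially small error is necessary for the exact bound, whereas the much larger error in~\eqref{eq:eta} suffices for its approximate form.

At still larger errors the dimension falls to about $\sqrt{2t}$, and there we determine it exactly.

\begin{theorem}\label{thm:sqrt}
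Let $d\geq 2s$ and $t=d-2s+2$. If $13t^3/d\leq\eps\leq(4t)^{-1/4}$, then $\xi_\R(\overline{S(d,s)},\eps)$ is the least positive integer $r$ with $\binom{r+1}{2}\geq t$.
\end{theorem}

We point out the limits of these results. They are new only for $\eps>0$. At $\eps=0$, Item~\ref{main:complex} of Theorem~\ref{thm:main} is weaker than the bound of~\cite{AlishahiM21} by a factor of $2$, and we prove nothing about the minrank. Our constructions are for Schrijver graphs and do not extend to Kneser graphs as they stand. We do not know whether the factor $\log(2m)$ is needed.

\subsection{An Application to Quantum Communication Complexity}

In the promise equality problem of $K(\calF)$, Alice and Bob each hold a member of $\calF$. The two sets are promised to be equal or disjoint, and Bob must tell which is the case. We consider protocols in which Alice sends a single, possibly mixed, quantum state, with no shared entanglement or randomness. De Wolf~\cite{deWolf01} showed that error-free protocols correspond to complex orthogonal representations, and Haviv~\cite{Haviv19} used this to bound their cost for Kneser graphs. Theorem~\ref{thm:main} extends the bound to protocols that may err on both kinds of inputs.

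\begin{corollary}\label{cor:quantum}
Let $\calF$ be a $t$-admissible set system with ground set $[d]$. Every quantum one-round protocol for the promise equality problem of $K(\calF)$ with error probability at most $(2d)^{-300\log(2t)}$ sends at least $\log t-2$ qubits.
\end{corollary}

\noindent
For $K(d,s)$ and $S(d,s)$, where $t=d-2s+2$, sending a color costs $\lceil\log t\rceil$ bits, so the bound is tight up to an additive constant. The error must depend on $d$. Indeed, the vectors constructed for Theorem~\ref{thm:sqrt} give a protocol for $S(d,s)$ with at most $\frac12\log t+2$ qubits and error at most $(13t^3/d)^2$, in which Alice sends her vector and Bob projects it onto his own.

\subsection{Outline}
Section~\ref{sec:prelim} collects the topological and probabilistic tools. Section~\ref{sec:lower} contains the lower bounds, including Theorem~\ref{thm:main} and Corollary~\ref{cor:quantum}. Section~\ref{sec:upper} contains the constructions for Theorems~\ref{thm:upper} and~\ref{thm:sqrt}.

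\section{Preliminaries}\label{sec:prelim}

\subsection{The Borsuk-Ulam Theorem and Labeled Triangulations}

A map $f$ is {\em odd} if $f(-x)=-f(x)$ for all $x$. We use the following form of the Borsuk-Ulam theorem (see~\cite[Section~2.1]{Matousek03}).

\begin{theorem}[Borsuk-Ulam]\label{thm:BU}
If $n<t$, then every continuous odd map $\Sph^{t-1}\to\R^n$ has a zero.
\end{theorem}

Let $T$ be a triangulation of $\Sph^{t-1}$ by spherical simplices that is invariant under $x\mapsto-x$. Each $x\in\Sph^{t-1}$ is a positive multiple of a unique convex combination $\sum_p\lambda_p(x)\,p$ of the vertices of a simplex. The functions $\lambda_p$ are continuous and satisfy $\lambda_{-p}(-x)=\lambda_p(x)$. The next lemma is our only use of admissibility. It is a discrete form of the arguments of B\'ar\'any~\cite{Barany78} and Greene~\cite{Greene02}, with a count of the simplices.

\begin{lemma}\label{lem:tri}
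Let $\calF$ be a $t$-admissible set system with ground set $[d]$, and suppose that $\overline{K(\calF)}$ has an $\eps$-orthogonal representation in $\R^r$. Then $d\geq t$, and there is an antipodally invariant triangulation $T$ of $\Sph^{t-1}$ with at most $(2d)^t$ maximal simplices, whose vertices $p$ carry signs $\sigma_p\in\{\pm1\}$ and unit vectors $u_p\in\R^r$ such that
\begin{enumerate}
\item $\sigma_{-p}=-\sigma_p$ and $u_{-p}=u_p$, and
\item $|\langle u_p,u_q\rangle|\leq\eps$ whenever $p$ and $q$ lie in a common simplex and $\sigma_p\neq\sigma_q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find $z_1,\ldots,z_d\in\R^t$ such that, writing $S(x)=\{i\mid\langle x,z_i\rangle>0\}$, for every $x\neq0$ one of $S(x)$ and $S(-x)$ includes a member of $\calF$. Under Condition~\ref{adm:cd} of Definition~\ref{def:adm}, take $z_i=(1,i,\ldots,i^{t-1})$. Then fewer than $t$ elements lie outside $S(x)\cup S(-x)$, which suffices. Under Condition~\ref{adm:geo}, take $z_i=(y_i,1)$. If the last coordinate of $x\neq0$ is non-negative, then $S(x)$ includes the indices of all the points $y_i$ in some open hemisphere, which again suffices. Since $\emptyset\notin\calF$, the vectors $z_i$ span $\R^t$, and so $d\geq t$.

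The hyperplanes $z_i^\perp$ cut $\R^t$ into a fan of pointed polyhedral cones. Choose a unit vector in the relative interior of every nonzero cone, with opposite vectors for opposite cones. Let $T$ be the resulting barycentric subdivision. Its maximal simplices correspond to chains of cones $\{0\}=C_0\subset C_1\subset\cdots\subset C_t$ with $\dim C_j=j$. The span of $C_{j-1}$ is the intersection of the span of $C_j$ with one of the $d$ hyperplanes, so there are at most $d^t$ sequences of spans. Given $C_{j-1}$ and the span of $C_j$, there are at most two choices for $C_j$, one on each side of $C_{j-1}$. This gives the bound $(2d)^t$.

From each antipodal pair of vertices select a vertex $p$ for which $S(p)$ includes a set $A\in\calF$. Put $\sigma_p=1$ and $\sigma_{-p}=-1$, and let $u_p=u_{-p}$ be the vector representing $A$. If $x$ is an interior point of a maximal simplex, then every vertex $p$ of that simplex satisfies $S(p)\subseteq S(x)$ and $S(-p)\subseteq S(-x)$. So its positive vertices use subsets of $S(x)$ and its negative vertices use subsets of $S(-x)$. As these two sets are disjoint, the second property follows.
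\end{proof}

\subsection{Gaussian Vectors}

We need two standard small-ball estimates.

\begin{lemma}\label{lem:gauss}
Let $\theta>0$.
\begin{enumerate}
\item\label{gauss:1} Let $g$ be a standard Gaussian vector in $\R^r$, and let $u_1,\ldots,u_k\in\R^r$, where $u_i$ is at distance $\Delta_i>0$ from the span of $u_1,\ldots,u_{i-1}$. The probability that $|\langle g,u_i\rangle|<\theta$ for all $i$ is at most $\prod_{i}(\theta/\Delta_i)$.
\item\label{gauss:2} Let $\Pi$ be an $n\times n'$ matrix with independent standard Gaussian entries, and let $W\subseteq\R^{n'}$ be a subspace of dimension $k$, where $1\leq k\leq n$. The probability that $\|\Pi w\|<\theta$ for some unit vector $w\in W$ is at most $k(\theta\sqrt k)^{n-k+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioned on the previous inner products, $\langle g,u_i\rangle$ is Gaussian with standard deviation $\Delta_i$. It therefore lies in $(-\theta,\theta)$ with probability at most $2\theta/(\sqrt{2\pi}\Delta_i)\leq\theta/\Delta_i$. This proves Item~\ref{gauss:1}.

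For Item~\ref{gauss:2}, the images under $\Pi$ of an orthonormal basis of $W$ are $k$ independent standard Gaussian vectors in $\R^n$. A unit vector of $W$ has a coordinate of absolute value at least $1/\sqrt k$ in this basis. Hence the event implies that one of the $k$ images is at distance less than $\theta\sqrt k$ from the span of the others. Condition on the others, apply Item~\ref{gauss:1} to $n-k+1$ orthonormal vectors orthogonal to them, and sum over the $k$ choices.
\end{proof}

\section{Topological Bounds in the Presence of Errors}\label{sec:lower}

\subsection{Proof of Theorem~\ref{thm:main}}

Under the usual identification of $\Cx^r$ with $\R^{2r}$, the real inner product is the real part of the Hermitian one. So Item~\ref{main:complex} follows from Item~\ref{main:real}, which we now prove.

Suppose for contradiction that there is an $\eps$-orthogonal representation in $\R^r$ with $r\leq t-m$. Let $T$, $\sigma_p$, and $u_p$ be as in Lemma~\ref{lem:tri}. Put
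\[D=2d\qquad\mbox{and}\qquad\beta=D^{-10t/m},\]
so that $D\geq 2t\geq4$ and $\beta\leq D^{-10}$. For $a\in[m]$ define the margin
\[\theta_a=\beta^{\,3(1+\lfloor\log m\rfloor-\lfloor\log a\rfloor)}.\]
We have $\theta_a\geq\beta^{3\log(2m)}$, and the assumption on the error reads $\eps\leq\beta^{7\log(2m)}$. Therefore,
\begin{equation}\label{eq:margins}
\theta_a\leq\beta^3,\qquad 2\eps\leq(\theta_a/D)^2,\qquad\mbox{and}\qquad\theta_{\lfloor a/2\rfloor}=\beta^3\theta_a\ \mbox{ if }a\geq2.
\end{equation}
Given vectors $g_1,\ldots,g_m\in\R^r$, the {\em class} of a vertex $p$ of $T$ is the least $a\in[m]$ with $|\langle g_a,u_p\rangle|\geq\theta_a$, if there is one. The key step is the following.

\begin{claim}\label{claim:classes}
There exist $g_1,\ldots,g_m\in\R^r$ of norm at most $D$ such that every vertex has a class and the following holds. For every maximal simplex $\tau$ of $T$ there are subspaces $W_{\tau,2},\ldots,W_{\tau,m}$ of $\R^r$ with
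\[\sum_{a=2}^m\dim W_{\tau,a}<\frac m2,\]
such that $u_p$ is within distance $\beta^2\theta_a$ of $W_{\tau,a}$ for every vertex $p$ of $\tau$ of class $a\geq2$.
\end{claim}

\begin{proof}
Choose $g_1,\ldots,g_m$ as independent standard Gaussian vectors. The expectation of $\sum_a\|g_a\|^2$ is $mr\leq t^2$, so by Markov's inequality some norm exceeds $D$ with probability at most $1/4$. By Lemma~\ref{lem:gauss}, a given vertex has no class with probability at most $\beta^{3m}=D^{-30t}$. There are at most $tD^t$ vertices, so the probability that one of them has no class is less than $1/4$.

For a maximal simplex $\tau$ and for $a\geq2$, construct $W_{\tau,a}$ greedily. Start from the zero subspace. As long as some vertex $p$ of $\tau$ of class $a$ has $u_p$ at distance greater than $\beta^2\theta_a$ from the current subspace, select $p$ and add $u_p$ to the span. It remains to bound the number of selected vertices.

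Put $\ell=\lceil m/4\rceil$. A {\em pattern} is a sequence $(p_1,b_1),\ldots,(p_\ell,b_\ell)$, where the $p_i$ are vertices of one maximal simplex and $b_i\in[m]$, such that for every $i$ the distance of $u_{p_i}$ from the span of $\{u_{p_j}\mid j<i,\ b_j=b_i\}$ is greater than $\theta_{b_i}/\beta$. This notion does not depend on the random vectors. We say that the pattern {\em occurs} if $|\langle g_{b_i},u_{p_i}\rangle|<\theta_{b_i}$ for all $i$. By Item~\ref{gauss:1} of Lemma~\ref{lem:gauss} and the independence of the $g_b$, a given pattern occurs with probability at most $\beta^\ell$. There are at most $D^t(tm)^\ell$ patterns, so some pattern occurs with probability at most
\[D^t(D^2\beta)^\ell\leq D^t(D^2\beta)^{m/4}=D^{t+m/2-5t/2}\leq D^{-t}<\frac14.\]

Now suppose that at least $m/2$ vertices are selected in some $\tau$. Then either the even classes or the odd classes account for at least $\ell$ of them. List the selected vertices of these classes, class by class and in order of selection, and keep the first $\ell$. Attach to a vertex $p$ of class $a$ the index $b=\lfloor a/2\rfloor$. Distinct classes of the same parity receive distinct indices, and $\beta^2\theta_a=\theta_b/\beta$ by~\eqref{eq:margins}, so we obtain a pattern. Since $b<a$, the definition of the class gives $|\langle g_b,u_p\rangle|<\theta_b$, so this pattern occurs. The three bad events thus have total probability less than $1$, and the claim follows.
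\end{proof}

Fix vectors and subspaces as in Claim~\ref{claim:classes}. For a vertex $p$ of class $a$, let $v_p$ be the one of $\pm u_p$ that satisfies $\langle g_a,v_p\rangle\geq\theta_a$. For $a\in[m]$ and $x\in\Sph^{t-1}$ define
\[\mu_a(x)=\sum_{p\text{ of class }a}\lambda_p(x)\qquad\mbox{and}\qquad f_a(x)=\frac1{\theta_a}\sum_{p\text{ of class }a}\lambda_p(x)\,\sigma_p\,v_p.\]
Then $\sum_a\mu_a(x)=1$. Antipodal vertices have the same class and the same vector $v_p$, so each $f_a:\Sph^{t-1}\to\R^r$ is continuous and odd.

\begin{claim}\label{claim:norm}
For all $a$ and $x$, it holds that $\|f_a(x)\|\geq\mu_a(x)/(2D)$.
\end{claim}

\begin{proof}
Write $\theta_af_a(x)=z-z'$, where $z$ and $z'$ are the sums of $\lambda_p(x)v_p$ over the positive and over the negative vertices of class $a$. Let $\alpha$ and $\alpha'$ be the corresponding sums of $\lambda_p(x)$. Taking inner products with $g_a$ gives $\|z\|\geq\alpha\theta_a/D$ and $\|z'\|\geq\alpha'\theta_a/D$. The vertices with $\lambda_p(x)>0$ lie in one simplex, so $\langle z,z'\rangle\leq\eps\alpha\alpha'$. By~\eqref{eq:margins},
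\[\|z-z'\|^2\geq\Big(\frac{\theta_a}{D}\Big)^2(\alpha^2+\alpha'^2-\alpha\alpha')\geq\Big(\frac{\theta_a}{D}\Big)^2\cdot\frac{(\alpha+\alpha')^2}{4}.\]
As $\alpha+\alpha'=\mu_a(x)$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item~\ref{main:real}]
If $m=1$, then $f_1$ has no zero by Claim~\ref{claim:norm}, contrary to Theorem~\ref{thm:BU}. Assume that $m\geq2$, and put
\[f=(f_2,\ldots,f_m):\Sph^{t-1}\to\R^{r(m-1)}\qquad\mbox{and}\qquad W_\tau=W_{\tau,2}\oplus\cdots\oplus W_{\tau,m}.\]
For a point $x$ of a maximal simplex $\tau$, the vector $f_a(x)$ is within distance $\beta^2\mu_a(x)$ of $W_{\tau,a}$. Hence $f(x)$ is within distance $\beta^2$ of $W_\tau$.

Let $\Pi$ be a standard Gaussian matrix with $m-1$ rows and $r(m-1)$ columns. The expected sum of squares of its entries is at most $t^3$, so its operator norm exceeds $D^2$ with probability less than $1/4$. Since $\dim W_\tau<m/2$, Item~\ref{gauss:2} of Lemma~\ref{lem:gauss} bounds the probability that $\|\Pi w\|<\beta$ for some $\tau$ and some unit vector $w\in W_\tau$ by
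\[D^t\cdot t\cdot(D\beta)^{m/2}\leq t\cdot D^{-7t/2}<\frac14.\]
Fix a matrix $\Pi$ for which neither event happens.

The map $x\mapsto(f_1(x),\Pi f(x))$ is continuous and odd, and it has $r+m-1<t$ coordinates. By Theorem~\ref{thm:BU} it vanishes at some $x$. Claim~\ref{claim:norm} gives $\mu_1(x)=0$, so $\mu_a(x)\geq1/m$ for some $a\geq2$. The same claim then gives $\|f(x)\|\geq1/(2Dm)\geq D^{-2}$. Take a maximal simplex $\tau$ that contains $x$ and a vector $w\in W_\tau$ with $\|f(x)-w\|\leq\beta^2$. Using $\beta\leq D^{-10}$, we get
\[\|\Pi f(x)\|\geq\|\Pi w\|-D^2\beta^2\geq\beta(D^{-2}-\beta^2)-D^2\beta^2>0,\]
a contradiction.
\end{proof}

\subsubsection{The Kneser and Schrijver Graphs}

Let $d\geq2s$ and $t=d-2s+2$. The system of all $s$-subsets of $[d]$ satisfies Condition~\ref{adm:cd} of Definition~\ref{def:adm}, because among $2s-1$ red or blue elements some $s$ share a color. Schrijver~\cite{Schrijver78} proved that the system of stable $s$-subsets satisfies Condition~\ref{adm:geo} (see also~\cite[Section~3.5]{Matousek03}). Both systems are thus $t$-admissible. A proper $t$-coloring gives an orthogonal representation in $\R^t$, so Theorem~\ref{thm:main} and~\eqref{eq:eta} yield the following.

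\begin{corollary}
Let $d\geq2s$ and $t=d-2s+2$, and let $G$ be $K(d,s)$ or $S(d,s)$. Then,
\begin{enumerate}
\item $\xi_\R(\overline G,\eps)=t$ for $0\leq\eps\leq(2d)^{-70t}$, and
\item $(1-\eta)t<\xi_\R(\overline G,\eps)\leq t$ for $0<\eta\leq1$ and $0\leq\eps\leq(2d)^{-70\log(2t)/\eta}$.
\end{enumerate}
\end{corollary}

\subsubsection{Quantum Protocols}

\begin{proof}[Proof of Corollary~\ref{cor:quantum}]
Put $\gamma=(2d)^{-300\log(2t)}$ and let $n$ be the dimension of the message space. We may assume that $n\leq t$. On input $A$, let $\rho_A$ be the state that Alice sends, and let $0\preceq E_A\preceq I$ be the measurement operator with which Bob answers ``equal''. For disjoint $A,B\in\calF$ we have $\tr(\rho_A(I-E_A))\leq\gamma$ and $\tr(\rho_BE_A)\leq\gamma$.

Let $u_A$ be a unit eigenvector of $\rho_A$ with eigenvalue at least $1/n$. Then both $\langle u_A,(I-E_A)u_A\rangle$ and $\langle u_B,E_Au_B\rangle$ are at most $n\gamma$. By the Cauchy-Schwarz inequality,
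\[|\langle u_A,u_B\rangle|\leq|\langle u_A,(I-E_A)u_B\rangle|+|\langle u_A,E_Au_B\rangle|\leq2\sqrt{n\gamma}\leq(2d)^{-140\log(2t)}.\]
Item~\ref{main:complex} of Theorem~\ref{thm:main} with $m=\lceil t/2\rceil$ now gives $n\geq t/4$.
\end{proof}

\subsection{A Bound for Larger Errors}

The lower bound in Theorem~\ref{thm:sqrt} combines two known ideas: the squaring used for the minrank in~\cite{Haviv19}, and the trace inequality for nearly orthogonal vectors (see~\cite{Alon09}).

\begin{lemma}\label{lem:square}
If $\calF$ is $t$-admissible and $\eps\leq(4t)^{-1/4}$, then $r=\xi_\R(\overline{K(\calF)},\eps)$ satisfies $\binom{r+1}2\geq t$.
\end{lemma}

\begin{proof}
Suppose that $\binom{r+1}2<t$, so that $r<2\sqrt t$. In the notation of Lemma~\ref{lem:tri}, the map $x\mapsto\sum_p\lambda_p(x)\sigma_pu_pu_p^T$ is continuous and odd, and its values are symmetric $r\times r$ matrices. By Theorem~\ref{thm:BU} it has a zero. At that zero, the sums $X$ and $X'$ of $\lambda_p(x)u_pu_p^T$ over the positive and over the negative vertices are equal, so each has trace $1/2$. Hence
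\[\frac1{4r}\leq\tr(X^2)=\tr(XX')\leq\frac{\eps^2}4\leq\frac1{8\sqrt t},\]
which contradicts $r<2\sqrt t$.
\end{proof}

\section{Nearly Orthogonal Representations for the Schrijver Graph}\label{sec:upper}

\subsection{Nearly Antipodal Vectors}

Both constructions begin by mapping disjoint stable sets to nearly antipodal vectors. A map of this kind, based on trigonometric moments, was used by Schultz~\cite{Schultz11}. We need estimates that are polynomial in $t$, so we give a proof.

\begin{lemma}\label{lem:embed}
Let $d\geq2s$ and $t=d-2s+2$. There are vectors $x_A\in\R^{t-1}$, indexed by the stable $s$-subsets of $[d]$, such that $\|x_A\|_\infty\geq1$ for all $A$, and $\|x_A+x_B\|_\infty\leq13t^2/d$ whenever $A\cap B=\emptyset$.
\end{lemma}

\begin{proof}
Cut $[0,\pi]$ into $d$ equal intervals. On the $j$th interval, let $f_A$ be $(-1)^j$ if $j\in A$ and $-(-1)^j$ otherwise. Put
\[c_k=\int_0^\pi f_A(\phi)\cos(k\phi)\,d\phi\qquad\mbox{and}\qquad x_A=2t\cdot(c_0,\ldots,c_{t-2}).\]
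For disjoint $A$ and $B$, the function $f_A+f_B$ vanishes outside $t-2$ of the intervals. So $\|x_A+x_B\|_\infty\leq2t\cdot2\pi(t-2)/d\leq13t^2/d$. It remains to prove that $\sum_{k=0}^{t-2}|c_k|\geq1/2$. Suppose otherwise.

Since $A$ is stable, $f_A$ changes sign only between two consecutive indices outside $A$, and there are at most $d-2s=t-2$ such pairs. Let $\phi_1<\cdots<\phi_b$ be the points of sign change, so $b\leq t-2$. Negating $f_A$ does not affect the $|c_k|$, so assume that it starts with the value $1$. Put $\psi_j=(-1)^{j-1}\phi_j$ and $\Psi=\sum_j\psi_j$. Integration gives
\[c_0=2\Psi+(-1)^b\pi\qquad\mbox{and}\qquad c_k=\frac2k\sum_{j=1}^b\sin(k\psi_j)\quad\mbox{for }k\geq1.\]
Consider the polynomials $P(w)=\prod_j(1-e^{\ii\psi_j}w)$ and $Q(w)=\prod_j(1-e^{-\ii\psi_j}w)$ of degree $b$, and let $\|\cdot\|_2$ be the $L^2$ norm on the unit circle. Expanding logarithms gives the power series identity $P=Q\cdot\exp(-\ii\sum_{k\geq1}c_kw^k)$. Thus $P-Q$ consists of the terms of degree at most $b$ of $Q\cdot(\exp(-\ii\sum_{k=1}^bc_kw^k)-1)$. By Parseval's identity,
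\[\|P-Q\|_2\leq(e^{1/2}-1)\cdot\|Q\|_2.\]
On the other hand, the identity $1-e^{\ii\alpha}=-2\ii\sin(\alpha/2)e^{\ii\alpha/2}$ shows that on the unit circle $P/Q$ is a real multiple of $e^{\ii\Psi}$ wherever it is defined. The distance from $1$ to the line $\R e^{\ii\Psi}$ is $|\sin\Psi|=|\cos(c_0/2)|\geq\cos(1/4)$. Hence $\|P-Q\|_2\geq\cos(1/4)\cdot\|Q\|_2$. This is a contradiction, as $\cos(1/4)>0.9>e^{1/2}-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

To save one dimension we use $q$ complex coordinates and the long closed curve $(z,z^N,\ldots,z^{N^{q-1}})$, $|z|=1$. Points far from the cone over this curve are handled by ordinary colors. A point near the cone determines an angle to within about $N^{-q}$, as in the standard shadowing argument for expanding maps of the circle. Halving this angle turns nearly antipodal points into nearly orthogonal vectors.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
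Put
\[q=\Big\lfloor\frac{t-m}{2m}\Big\rfloor,\qquad\delta=\frac{13t^2}d,\qquad\kappa=\frac1{7t^2},\]
and let $N$ be the least odd integer with $N\geq\sqrt d$. Then $q\geq1$ and $t/m<2q+3\leq5q$, so $N^{-q}\leq d^{-t/(10m)}$. From $N\leq2\sqrt d$ and $d\geq(5t)^{10}$ we get
\begin{equation}\label{eq:small}
8tN\delta\leq\frac{208\,t^3}{\sqrt d}\leq\frac\kappa2.
\end{equation}
We construct an $N^{-q}$-orthogonal representation in $\R^{t-3m}\oplus(\R^2)^m=\R^{t-m}$.

Define $h:\Cx\to\Cx$ by $h(Re^{\ii\phi})=Re^{\ii N\phi}$ for $R\geq0$. This map is odd and $N$-Lipschitz, and it preserves absolute values. Split the coordinates of $x\in\R^{t-1}$ into $m$ blocks of $q$ complex numbers each, $m-1$ real numbers $a_1,\ldots,a_{m-1}$, and $t-m-2qm\geq0$ spare real numbers. For the $\ell$th block $(z_1,\ldots,z_q)$, put
\[e_j=z_{j+1}-h(z_j)\quad(1\leq j<q)\qquad\mbox{and}\qquad\rho_\ell=\max\Big(0,\ |z_1|-4\sum_{j}|e_j|\Big).\]
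Let $b_1,\ldots,b_{t-3m}$ list the spare numbers together with the real and imaginary parts of the $e_j$ of all blocks. Finally, define $a_m$ by the equation $\sum_\ell a_\ell+\sum_ib_i=0$.

We claim that if $\|x\|_\infty\geq1$, then $b_i\geq\kappa$ for some $i$ or $a_\ell+\rho_\ell\geq\kappa$ for some $\ell$. Suppose not. The numbers $a_\ell$ and $b_i$ are then all smaller than $\kappa$. There are fewer than $t$ of them and their sum is zero, so each of $|a_\ell|$, $|b_i|$, and $\rho_\ell$ is at most $t\kappa$. In each block it follows that $\sum_j|e_j|\leq2qt\kappa\leq t^2\kappa$, that $|z_1|\leq5t^2\kappa$, and that $|z_j|\leq6t^2\kappa<1$ for all $j$. This contradicts $\|x\|_\infty\geq1$.

If the $\ell$th block has $\rho_\ell>0$, then for all $j$,
\begin{equation}\label{eq:tube}
|z_j|\geq|z_1|-\sum_k|e_k|\geq\max\Big(\rho_\ell,\ 3\sum_k|e_k|\Big).
\end{equation}
So the principal argument $\omega_j$ of $z_{j+1}/h(z_j)=1+e_j/h(z_j)$ satisfies $|\omega_j|<1/2$. In this case we define the angle
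\[\phi_\ell=\arg z_1+\sum_{j=1}^{q-1}\omega_jN^{-j}.\]
If $\rho_\ell=0$, we put $\phi_\ell=0$.

For a stable set $A$, evaluate these quantities at the vector $x_A$ of Lemma~\ref{lem:embed}. If $b_i\geq\kappa$ for some $i$, choose such an $i$ and assign to $A$ the $i$th standard basis vector of $\R^{t-3m}$. Otherwise, choose $\ell$ with $a_\ell+\rho_\ell\geq\kappa$ and assign to $A$ the vector $(\cos(\phi_\ell/2),\sin(\phi_\ell/2))$ in the $\ell$th copy of $\R^2$.

Let $A$ and $B$ be disjoint, and mark the quantities of $B$ with primes. In every block we have $|z_j+z_j'|\leq2\delta$ and $|e_j+e_j'|\leq4N\delta$. Hence each of
\[|b_i+b_i'|,\qquad|a_\ell+a_\ell'|,\qquad|\rho_\ell-\rho_\ell'|\]
is at most $8tN\delta$, which is at most $\kappa/2$ by~\eqref{eq:small}. In particular, $A$ and $B$ do not receive the same basis vector of $\R^{t-3m}$. Their vectors are therefore orthogonal, unless both lie in the same copy of $\R^2$, say the $\ell$th.

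In that case $\rho_\ell+\rho_\ell'\geq3\kappa/2$, so both $\rho_\ell$ and $\rho_\ell'$ are at least $\kappa/2$. By~\eqref{eq:small} and~\eqref{eq:tube}, the ratio $-z_j'/z_j$ is within distance $4\delta/\kappa\leq1/(4N)$ of $1$. Its principal argument $\gamma_j$ thus satisfies $|\gamma_j|\leq1/N$. Since $N$ is odd,
\[\omega_j'-\omega_j\equiv\gamma_{j+1}-N\gamma_j\pmod{2\pi}.\]
The two sides have absolute values at most $1$ and $2$, so they are equal. The sum defining the angle now telescopes:
\[\phi_\ell'-\phi_\ell\equiv\pi+\gamma_1+\sum_{j=1}^{q-1}(\gamma_{j+1}-N\gamma_j)N^{-j}=\pi+\gamma_qN^{1-q}\pmod{2\pi}.\]
The inner product of the two vectors therefore has absolute value $|\sin(\gamma_qN^{1-q}/2)|\leq N^{-q}$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Let $r$ be the least positive integer with $\binom{r+1}2\geq t$. Then $r\geq2$ and $r^2/4\leq\binom r2<t$, so $r\leq2\sqrt t$. The lower bound is Lemma~\ref{lem:square}.

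For the upper bound, the real symmetric $r\times r$ matrices of trace zero form a space of dimension at least $t-1$. Embed the Euclidean space $\R^{t-1}$ in it linearly and isometrically with respect to the Frobenius norm. Let $X_A$ be the image of the vector $x_A$ of Lemma~\ref{lem:embed}. Let $\nu_A$ be the largest eigenvalue of $X_A$, with a unit eigenvector $u_A$. The matrix $\nu_AI-X_A$ is positive semidefinite and has trace $r\nu_A$, so
\[1\leq\|X_A\|_F\leq\|\nu_AI-X_A\|_F\leq r\nu_A.\]
For disjoint $A$ and $B$ we have $(\nu_A+\nu_B)\langle u_A,u_B\rangle=\langle u_A,(X_A+X_B)u_B\rangle$. It follows that
\[|\langle u_A,u_B\rangle|\leq\frac r2\cdot\sqrt t\cdot\frac{13t^2}d\leq\frac{13t^3}d\leq\eps.\qedhere\]
\end{proof}

\end{document}
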